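# Finite-Horizon Bounds for Online Non-Centroid Clustering with Delays: The Price of Coprime Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online non-centroid clustering with delays, $n$ points arrive in a metric space and must be split into clusters of prescribed sizes, at a cost that adds distances to waiting times. For i.i.d. arrivals, Cohen (2026) states a ratio-of-expectations of $O(b/a)$, where $a$ and $b$ are the smallest and largest sizes. That guarantee is a limit as $n\to\infty$ on a fixed metric space. We show that it cannot be made to hold on every finite instance. For any coprime sizes $2\le a<b$, every online algorithm has ratio $\Omega(b)$ on some instance with two locations and a known distribution. For sizes $s$ and $s+1$, an $\Omega(s)$ bound holds even with polynomially bounded distances.

We complement this with a randomized algorithm that knows neither the distribution nor the metric space. Its benchmark is the best offline schedule in which points wait until their cluster is complete, and its running time is unrestricted. When $b=O(a)$, its ratio is $O(b)$ for every $n$, which is optimal. When all sizes are equal, its ratio is an absolute constant. For a bounded number of comparable sizes with greatest common divisor $1$, the optimal ratio is $\Theta(\Lambda/b)$, where $\Lambda$ is the largest least common multiple of two sizes.

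## 1 Introduction

Suppose that a tournament has booked a fixed number of tables for ten players and a fixed number for eleven. Players walk in at random, and each table should seat players who speak the same language. With hindsight this is easy, because any group of at least 90 players can be divided into tens and elevens. The organizer, however, does not know the languages of the last few players. Absorbing them may require changing the sizes of many tables, and those tables must be kept waiting.

Cohen [7] introduced a model for such problems, *Online non-centroid Clustering with Delays* (OCD). For unknown i.i.d. arrivals and sizes between $a$ and $b$, the main theorem of [7] bounds the ratio-of-expectations of a greedy algorithm by
$$\frac{8(b-1)}{(a-1)(1-e^{-2})}.$$
For sizes $s$ and $s+1$ with $s$ large, this is below $10$. The bound is asymptotic: the metric space is fixed and $n\to\infty$. A remark in [7] points out that real inputs are finite. For finite $n$, the analysis leaves an additive term that grows with the number of locations and with the diameter.

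We ask whether this term can be removed. The answer depends on the arithmetic of the sizes, which the asymptotic bound does not see.

**Contributions.** Let $S$ be the set of permitted sizes, and write
$$a=\min S,\qquad b=\max S,\qquad g=\gcd S,\qquad \Lambda=\max_{c,c'\in S}\operatorname{lcm}(c,c').$$
Let $\rho(S)$ be the best ratio that can be guaranteed on all finite instances with sizes in $S$, with no additive term, when points wait until their cluster is complete.

1. If $g=1$, then $\rho(S)\ge\Lambda/(12b)$. For coprime $a<b$ we have $\rho(\{a,b\})\ge b/6$. Two locations suffice, at a distance exponential in $n$ (Theorem 1).
2. For sizes $s$ and $s+1$ in equal numbers, a bound of $\Omega(s)$ holds for the uniform distribution on a uniform metric with distances $ns^2$ (Theorem 2).
3. For every $S$, we have $\rho(S)=O\big(\frac{b}{a^2}\min\{b^2/g,\ |S|\Lambda\}\big)$ (Theorem 3).

Consider the regime $b=O(a)$, in which the bound of [7] is an absolute constant. There our results give the following.

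| Sizes, with $b=O(a)$ | $\rho(S)$ |
|---|---|
| one size | $\Theta(1)$ |
| two coprime sizes | $\Theta(b)$ |
| $O(1)$ sizes with $g=1$ | $\Theta(\Lambda/b)$ |
| worst case over all sets | $\Theta(b)$ |

The lower-bound constructions also apply to algorithms that know the distribution and may put points into incomplete clusters.

## 2 Related Work

With clusters of size two, OCD is min-cost perfect matching with delays [9]. Against an adversary, no algorithm has a ratio better than $\Omega(\log n/\log\log n)$ [3]. Ahmadian et al. [1] achieve $O(\log n)$ for pairs. They also achieve $O(s\log n)$ for the $s$-way problem of [13] with sum costs.

The closest works are [7] and that of Mari et al. [12], who obtain a constant asymptotic ratio for pairs under Poisson arrivals. Both analyses have an additive term involving the number of locations times the diameter. To our knowledge, a constant ratio on all finite instances was not known even for pairs, and no earlier lower bound exploits unequal sizes. Ascher et al. [2] give a finite-horizon ratio of $O(\log^2 n)$ for i.i.d. matching on the line, in a model without delay costs. Keeping a reserve in each region also appears in Kanoria's work on spatial matching [11].

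We use several classical tools:

- The residue system of Lemma 1 goes back to Brauer's work on the Frobenius problem [5].
- Our algorithm opens depots by Meyerson's facility location rule [15].
- Our radii adapt those of [7, 12], and we select centers as Mettu and Plaxton do [14].
- Lemma 4 is the rounding of Shmoys and Tardos [17], with lower bounds on loads as in [4].
- Facts 1 and 2 are known results on subset sums [8, 10].

We do not rely on any theorem of [7].

## 3 Preliminaries

An instance consists of a finite metric space $(\mathcal X,d)$, probabilities $(p_x)_{x\in\mathcal X}$ with $P=\sum_xp_x\in(0,1]$, and sizes $n_1,\dots,n_k$ with sum $n$. The sizes belong to a finite set $S$ of integers that are at least $2$, and the algorithm knows them.

In each round, independently, a point arrives at $x$ with probability $p_x$, and nothing arrives with probability $1-P$. Arrivals stop after $n$ points. Point $i$ has location $\ell_i$ and arrival time $t_i$, and we put $T=t_n$. Thus the locations are i.i.d. with law $\mu=p/P$. They are independent of the gaps between arrivals, which are i.i.d. geometric with mean $1/P$. We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls.

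A *schedule* irrevocably assigns each point $i$ to a cluster in some round $t_i+w_i\ge t_i$, so that cluster $C_m$ ends with exactly $n_m$ points. A point is *pending* from its arrival until its assignment. The total cost is
$$\sum_{m}\ \sum_{\{i,j\}\subseteq C_m}\big(d(\ell_i,\ell_j)+w_i+w_j\big).$$
It is the sum of a *distance cost* and a *delay cost*. The delay cost equals $\sum_m(n_m-1)\sum_{i\in C_m}w_i$.

We distinguish two assignment rules.

- In a *complete* schedule, all members of a cluster are assigned in the same round, as in $s$-way matching.
- In an *incremental* schedule, a pending point may be put into any cluster $C_m$ that has room, including an empty one.

The algorithm of [7] is incremental. The lower bound on the optimum in [7] uses the inequality
$$w_i+w_j\ge|t_i-t_j|\qquad\text{for } i,j \text{ in the same cluster.}\tag{1}$$
Complete schedules satisfy (1), whereas an offline incremental schedule never has to wait. We therefore let $\mathrm{Opt}$ be the expected cost of the best offline *complete* schedule.

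An online algorithm is *strictly $\gamma$-competitive* for $S$ if its expected cost is at most $\gamma\cdot\mathrm{Opt}$ on every instance with sizes in $S$. Let $\rho(S)\ge1$ be the infimum of such $\gamma$ over randomized algorithms that produce complete schedules.

Our lower bounds compare incremental algorithms with $\mathrm{Opt}$. They therefore hold if both sides follow either rule, or any rule in between. Our upper bound holds against every offline schedule that satisfies (1). We make no claim against offline schedules that violate (1).

## 4 Lower Bounds

A cluster is *mixed* if it contains two different locations. Each instance below is a fixed input distribution, so it suffices to consider deterministic algorithms.

### 4.1 Two Locations

Let $\gcd S=1$, and list $S$ in any order as $c=c_0,c_1,\dots,c_r$. Put $g_j=\gcd(c_0,\dots,c_j)$, and for $j\ge1$ put $f_j=g_{j-1}/g_j$. The *special* clusters consist of $f_j-1$ clusters of size $c_j$ for each $j\ge1$. Their total size is
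$$M=\sum_{j\ge1}(f_j-1)c_j.$$

**Lemma 1.** *Every residue modulo $c$ is the total size of some set of special clusters. Only the empty set has total size congruent to $0$, and only the full set has total size congruent to $M$.*

*Proof.* There are $\prod_jf_j=c$ sums $\sum_{j\ge 1}z_jc_j$ with $0\le z_j<f_j$. It suffices to show that they are pairwise incongruent. Suppose that $z\ne z'$ give congruent sums, and let $j$ be the last index at which they differ. Then $g_{j-1}$ divides $(z_j-z'_j)c_j$. Hence $f_j$ divides $z_j-z_j'$, which is impossible. ∎

Add $K$ *ordinary* clusters of size $c$, so that $n=M+Kc$. Take two locations $x,y$ with $p_x=p_y=1/2$, at distance $D=n^32^{\lceil n/2\rceil}$. We keep $S$ fixed and let $K\to\infty$.

Fix a deterministic incremental algorithm. Call the history of the first $t$ rounds *safe* if no continuation of it leads to a mixed cluster.

**Lemma 2.** *If $t\le n-c$ and the history is safe, then at least $M-c+1$ points are pending at each location at the end of round $t$.*

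*Proof.* Let $N$ be the number of arrivals at $x$ so far. Choose $j,j'\in\{0,\dots,c-1\}$ with $N+j\equiv0$ and $N+j'\equiv M\pmod c$. Consider a continuation with exactly $j$ further arrivals at $x$, and another with exactly $j'$.

By Lemma 1, every special cluster ends at $y$ in the first continuation and at $x$ in the second. So all special clusters are still empty. In the second continuation they receive $M$ points at $x$, of which at most $c-1$ have yet to arrive. The argument for $y$ is symmetric. ∎

**Theorem 1.** *Let $\gcd S=1$. On the instances above, every incremental online algorithm has expected cost at least*
$$\Big(\frac{M}{4(c-1)}-\frac12-o(1)\Big)\mathrm{Opt}.$$
*Consequently $\rho(S)\ge\Lambda/(12b)$, and $\rho(\{a,b\})\ge b/6$ for all coprime $2\le a<b$.*

*Proof.* We first bound $\mathrm{Opt}$. With probability at most $2n^M2^{-n}$, some location receives fewer than $M$ points. A complete schedule of cost at most $n^2(D+2n)$ always exists, so this event contributes $o(1)$.

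Otherwise, use Lemma 1 to give $x$ a set of special clusters whose total size is congruent to its number of points. Give the other special clusters to $y$. The number of points left at each location is a nonnegative multiple of $c$, so ordinary clusters cover them. At each location, form the clusters from consecutive arrivals, special clusters first.

The special clusters are complete once both locations have seen $M$ points. This takes $O(1)$ rounds in expectation. At any time, at most $c-1$ points per location wait for an ordinary cluster. Hence
$$\mathrm{Opt}\le2(c-1)^2n+O(1).\tag{2}$$

Now consider the algorithm. We may assume $M>2c-2$, since otherwise the displayed bound is trivial. Look at the rounds $t$ with $\lfloor n/2\rfloor\le t\le n-c$. Suppose that for one of them the history is unsafe with probability at least $1/n$. Each continuation has probability at least $2^{-\lceil n/2\rceil}$, so the expected cost is at least $n^2$. By (2), this suffices for large $n$.

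Otherwise each of these rounds ends, with probability at least $1-1/n$, with at least $2(M-c+1)$ pending points. At most $M$ of them ever join special clusters. Each of the others costs $c-1$ per round. The expected cost is therefore at least
$$(1-1/n)(n/2-c)(c-1)(M-2c+2).$$
Dividing by (2) proves the first claim.

Since $\rho(S)\ge1$, it follows that $\rho(S)\ge M/(6(c-1))$. For $S=\{a,b\}$ and $c=a$ we have $M=(a-1)b$, which gives $b/6$.

For general $S$, the claim is trivial if $\Lambda=b$. Otherwise order $S$ so that $\operatorname{lcm}(c_0,c_1)=\Lambda>b$. Then $f_1\ge2$, so $M\ge(f_1-1)c_1\ge f_1c_1/2=\Lambda/2$. ∎

### 4.2 Polynomially Bounded Distances

Theorem 1 punishes very unlikely continuations with a very large distance. For consecutive sizes, ordinary random fluctuations are enough.

**Observation 1.** *A binomial variable with standard deviation $\sigma>0$ lies in any given residue class modulo $s$ with probability at most $1/s+1/\sigma$.*

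*Proof.* Let $f$ be its mass function. On $[-\pi,\pi]$, its characteristic function is bounded in modulus by $e^{-2\sigma^2\theta^2/\pi^2}$. Fourier inversion gives $\max f\le1/\sigma$.

Since $f$ is unimodal, each block $[j,j+s)$ has mass at least $s\min\{f(j),f(j+s)\}$. Sum this over all $j$ in the class. The minima add up to the mass of the class less its largest term, and the claim follows. ∎

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following holds for all $s\ge2^{11}$ and $q\ge2$. Take $q(s+1)$ clusters of each of the sizes $s$ and $s+1$. Take $q$ locations, each with $p_x=1/q$, at mutual distance $D=ns^2$. Then every incremental online algorithm has expected cost at least $\gamma s\cdot\mathrm{Opt}$.*

*Proof.* Here $k=2q(s+1)$ and $n=q(s+1)(2s+1)\le3qs^2$.

We first bound $\mathrm{Opt}$. Call a location *poor* if it receives fewer than $s^2$ points. By the Chernoff bound, this has probability at most $e^{-s^2/4}$. Some location is not poor, and we add all points of poor locations to it. This gives at most $q$ classes, each with at least $s^2$ points.

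A class of $N\ge s^2$ points can be split into $j$ clusters of sizes $s$ and $s+1$ for every $j$ in the nonempty range $\lceil N/(s+1)\rceil\le j\le\lfloor N/s\rfloor$. The lower ends of these ranges sum to at most $n/(s+1)+q=k$. The upper ends sum to at least $n/s-q\ge k$. So we can use exactly $k$ clusters, and this forces the prescribed number of each size.

Form the clusters from consecutive arrivals within each class. At most $s$ points per class are pending at any time, so
$$\mathrm{Opt}\le qs^2n+sD\cdot qs^2e^{-s^2/4}\le2qs^2n.\tag{3}$$

Now consider the algorithm. Let $\varepsilon=2^{-11}$, and fix an integer $u\in[\varepsilon qs^2/16,\ \varepsilon qs^2/8]$. At the end of round $n-u$, let $v_x$ be the number of pending points at $x$. Let $h_x$ be the total free room in clusters that already contain a point at $x$. The number $J_x$ of future arrivals at $x$ is binomial and independent of the history. Its mean is at most $\varepsilon s^2/8$, and its standard deviation is at least $s/256$.

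Condition on a history with $v_x\le\varepsilon s^2/2$. If $x$ ends in no mixed cluster, then $v_x+J_x-h_x$ is a sum of cluster sizes. It thus equals $js+j'$ for some $0\le j'\le j$. If also $J_x\le\varepsilon s^2/2$, then $j\le\varepsilon s$. In that case $J_x$ lies in one of at most $2\varepsilon s$ residue classes modulo $s$, which are determined by the history.

By Observation 1 and Markov's inequality, $x$ avoids mixed clusters with probability at most $2\varepsilon\cdot257+1/4\le3/4$. There are now two cases.

- For some $u$, the expected number of locations with $v_x\le\varepsilon s^2/2$ is at least $q/2$. Then in expectation at least $q/8$ locations occur in mixed clusters. A mixed cluster with $j$ locations has distance cost at least $j(s-1)D/2$. The expected cost is at least $q(s-1)D/16$.
- Otherwise, the expected number of pending points is at least $\varepsilon qs^2/4$ in each of at least $\varepsilon qs^2/32$ rounds. The expected cost is at least $(s-1)\varepsilon^2q^2s^4/128$.

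By (3), both quantities are $\Omega(s)\cdot\mathrm{Opt}$. ∎

## 5 A Strictly Competitive Algorithm

The lower bounds force an algorithm to keep a reserve of pending points. We now show that a suitable reserve is also enough. For an arbitrary set $S$, put
$$W=\min\{b^2/g,\ |S|\Lambda\}\ \ge b,\qquad\Gamma=512\,W/a.$$

**Algorithm 1 (Reserve).** At time $t_2$, set $H=nt_2/2$, an estimate of $T$. Process point 1 at that time, and process every other point when it arrives. Point $i$ is processed as follows.

1. Let $\Delta_i$ be the minimum of $H$ and the distance from $\ell_i$ to the nearest *depot*. If there is no depot, let $\Delta_i=H$.
2. With probability $\Delta_i/(aH)$, open a depot at $\ell_i$ and put $i$ in its queue. Otherwise, put $i$ in the queue of the nearest depot if $\Delta_i<H$, and declare $i$ an *outlier* if $\Delta_i=H$.
3. Let $U_i=a\cdot(\text{number of depots})+(\text{number of outliers})$.
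4. While some queue holds at least $3W$ points and at least $\Gamma U_i$ points are pending in total, perform a *release*. That is, choose a size $c$ whose unused clusters have the largest total size, and fill one such cluster with $c$ points of that queue.

After processing point $n$, divide the pending points among the unused clusters so as to minimize the distance cost.

The schedule is complete, and the algorithm uses only distances between points that have arrived. The last step is an offline optimization, which we solve exactly. For $S=\{2\}$ it is a minimum-weight perfect matching.

### 5.1 Exchanging Cluster Sizes

A release commits to a size before the rest of the input is known. We show that this choice can always be accommodated, using two known facts.

**Fact 1.** *Any two sequences, each consisting of $b$ integers from $[1,b]$, have nonempty subsequences with equal sums.*

*Proof.* Take the sequence with the smaller total. Subtract each of its $b+1$ prefix sums from the least prefix sum of the other sequence that is at least as large. The differences lie in $[0,b-1]$, so two of them agree. ∎

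**Fact 2.** *A sequence of $c$ elements of $\mathbb Z_c$ in which no element occurs more than $h$ times has a nonempty zero-sum subsequence with at most $h$ terms.*

*Proof.* Scherk's theorem [16] concerns finite subsets $A,A'$ of an abelian group that both contain $0$. If $0+0$ is the only representation of $0$ in $A+A'$, then $|A+A'|\ge|A|+|A'|-1$.

Suppose that the fact fails. Then no term is zero. Split the sequence into $h$ sets without repetitions, and add $0$ to each set. In the sum of these sets, $0$ has only the trivial representation. Applying Scherk's theorem repeatedly shows that the sum has at least $c+1$ elements, a contradiction. ∎

**Lemma 3.** *Let items with sizes in $S$ and total size at least $4qW$ be distributed among $q$ bins. Suppose that bin 1 has load at least $2W$. Let $c$ be a size whose items have the largest total size. Then the items can be redistributed, keeping every load unchanged, so that bin 1 contains an item of size $c$.*

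*Proof.* Suppose not. Let $A$ be the total size of the items of size $c$.

First let $W=|S|\Lambda$. Then $A\ge q\Lambda$, so some bin holds items of size $c$ with total at least $\Lambda$. For some $c'$, bin 1 holds items of size $c'$ with total at least $\Lambda$. Swapping a total of $\operatorname{lcm}(c,c')$ of each kind gives a contradiction.

Now let $W=b^2/g$. After dividing all sizes by $g$, we may assume that they are integers in $[1,b]$ and that $W=b^2$. Then $A\ge4qb$. So $h=\lfloor A/(qb)\rfloor$ is at least $4$, and $A\le\frac54hqb$. Among the redistributions that keep the loads, choose one that maximizes
$$\Phi=\sum_{j\in\mathbb Z_c}\min\{h,\ \text{number of items in bin 1 whose size is congruent to }j\}.$$

We claim that $\Phi\ge c$. Suppose that $\Phi<c$. Call a residue *saturated* if it occurs at least $h$ times in bin 1. There are fewer than $c/h$ saturated residues. Each contains at most $2b/c$ sizes, and the items of any one size have total at most $A$. So the items with saturated residues, over all bins, have total size at most $2bA/h<3qb^2$.

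The remaining items have total size greater than $qb^2$, so some bin holds more than $b$ of them. This is not bin 1, which holds at most $\Phi<b$ of them.

Bin 1 has at least $2b$ items. Mark $\Phi$ of them that realize the value $\Phi$, which leaves at least $b$ unmarked. By Fact 1, we can swap unmarked items for a nonempty set of items with unsaturated residues from the other bin, keeping both loads. This increases $\Phi$, a contradiction. The claim follows.

By Fact 2, bin 1 now contains a nonempty set of at most $h$ items whose total is a multiple of $c$. This total is at most $hb\le A/q$. Some bin holds items of size $c$ with total at least $A/q$. One more swap therefore brings an item of size $c$ into bin 1, a contradiction. ∎

### 5.2 Upper Bounding Reserve's Total Cost

Fix the input and a run of the algorithm. The *station* $v(i)$ of point $i$ is its depot, or the point itself if it is an outlier. In either case $d(\ell_i,v(i))\le\Delta_i$. Let $N_v$ be the number of points with station $v$. Let $(C^*_m)$ be the clusters of an optimal schedule, and let $D^*$ be its distance cost.

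**Lemma 4.** *There is a random map $\pi$ from cluster indices to stations with the following properties.*

1. *$\pi(m)$ is distributed as the station of a uniformly random member of $C_m^*$.*
2. *In every outcome, $M_v:=\sum_{m:\pi(m)=v}n_m\ge N_v-b$ for every station $v$.*

*Proof.* Let $y_{mv}$ be the fraction of the members of $C^*_m$ that have station $v$. At each $v$, pour these fractions into consecutive slots of capacity one, in nonincreasing order of $n_m$. This gives a fractional matching between clusters and slots. It covers every cluster, and every slot except possibly the last one of each station.

By integrality of the bipartite matching polytope, it is an average of matchings that cover the same clusters and full slots. Draw one of them to define $\pi$. Property 1 follows.

The size-weighted contents of the slots of $v$ sum to $N_v$. The cluster matched to a full slot has size at least the content of the next slot. The content of the first slot is at most $b$. Property 2 follows. ∎

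Let $V$ be the image of $\pi$. If there is a release, let $R$ be the total size of the unused clusters just before the last release, and put $Q=\lfloor R/(4W)\rfloor$. If that release occurs while point $i$ is processed, then
$$R\ge\Gamma U_i+n-i,\qquad i\ge\Gamma U_i,\qquad U_i\ge a.\tag{4}$$
In particular $Q\ge128$. If there is no release, put $Q=\infty$.

Run Kruskal's algorithm on $V$ until at most $Q$ components remain. Let $L$ be the length of the resulting forest.

**Lemma 5.** *The expected total cost of Reserve is at most*
$$b\,\Gamma\,\mathbb E[TU_n]+3b\,\mathbb E\Big[\sum_i\Delta_i\Big]+b^2\,\mathbb E[L]+\frac{2b}a\mathrm{Opt}.$$

*Proof.* When step 4 ends, either fewer than $\Gamma U_i$ points are pending, or every queue holds fewer than $3W$ points. In both cases at most $\Gamma U_i\le\Gamma U_n$ points are pending. Before time $t_2$, at most one point is pending. So the delay cost is at most $b\Gamma TU_n$.

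For the distance cost, regard the components of the forest as bins. Put an item of size $n_m$ in the bin containing $\pi(m)$. We go through the releases in order, writing $\alpha_v$ for the number of points released from $v$ so far. We maintain a distribution of the unused sizes in which each bin has load $\sum_v(M_v-\alpha_v)$, summed over its stations.

Just before a release at $v$, we have $N_v-\alpha_v\ge3W$. By Lemma 4, $M_v-\alpha_v\ge2W$. Thus $v\in V$, and no term $M_v-\alpha_v$ ever becomes negative. The total load is at least $R\ge4QW$. Lemma 3 therefore moves an item of the released size into the bin of $v$. We delete that item, which preserves the invariant.

After all releases, put $M_v-\alpha_v$ *tokens* at each $v\in V$. In each component, list the tokens in depth-first order and cut the list into blocks whose sizes are those of the items in that bin. The distances between consecutive tokens sum to at most $2L$ over all components. So the blocks have distance cost at most $b^2L$.

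It remains to replace the tokens by the pending points. By Kantorovich–Rubinstein duality, the minimum cost of a bijection between two multisets of equal size in a metric space is a norm of the difference of their counting measures. Let $E$ be this cost between all $n$ points and the multiset with $M_v$ copies of each $v$.

Remove the released points from the first multiset, and remove $\alpha_v$ copies of each $v$ from the second. The two removed multisets can be matched at cost at most $\sum_i\Delta_i$. By the triangle inequality for the norm, the pending points can be matched to the tokens at cost at most $E+\sum_i\Delta_i$.

Replacing each token by its point raises the distance cost by at most $b$ times this amount. The last step of the algorithm does at least as well. The released clusters cost at most $b\sum_i\Delta_i$. So the total distance cost is at most $b^2L+bE+2b\sum_i\Delta_i$.

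Finally, property 1 of Lemma 4 gives
$$\mathbb E_\pi[E]\le\sum_m\frac1{n_m}\sum_{i,j\in C_m^*}d(\ell_i,v(j))\le\frac2aD^*+\sum_j\Delta_j.$$
Taking expectations completes the proof. ∎

To bound the first two terms of Lemma 5, define
$$r_x=\min\{r>0:\ r\cdot p(\bar B(x,r))\ge a\},\qquad\bar r=\sum_x\mu_xr_x.$$
By minimality, $r_x\cdot p(B(x,r_x))\le a$.

**Lemma 6.** *We have $\mathbb E[\sum_i\Delta_i]\le16n\bar r$, $\ \mathbb E[HU_n]\le32n\bar r$, and $\mathbb E[TU_n]\le56n\bar r$.*

*Proof.* Scan the locations in nondecreasing order of $r_x$. Select $x$ unless an already selected location lies within distance $4r_x$. Call the selected set $\mathcal Y$. Then $d(x,\mathcal Y)\le4r_x$ for all $x$, and the balls $\bar B(y,r_y)$ for $y\in\mathcal Y$ are disjoint.

Every $x$ in such a ball has $r_x\ge r_y/2$. Otherwise a location within $3r_y$ of $y$ would have been selected before $y$ was scanned. Hence
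$$a|\mathcal Y|\le\sum_{y\in\mathcal Y}r_y\,p(\bar B(y,r_y))\le2P\bar r.$$

Condition on the arrival times, so that $H$ is fixed. Partition $\mathcal X$ into cells by the nearest member of $\mathcal Y$. Consider a cell $X$ of positive mass with center $y$, and let $\delta$ be the mean distance to $y$ within $X$. Its *core* $X'=X\cap\bar B(y,2\delta)$ carries at least half of its mass.

Let $\Delta_i(x)$ be the value that $\Delta_i$ would take if $\ell_i=x$. This function is 1-Lipschitz and is determined by the history before point $i$. Let $\tau$ be the first point that opens a depot in $X'$, with $\tau=\infty$ if there is none.

If $i>\tau$, then $\Delta_i(x)\le d(x,y)+2\delta$. In any case, $\Delta_i(x)\le\Delta_i(x')+d(x,y)+2\delta$ for all $x'\in X'$. Averaging over $x'$ and summing over $x$ gives
$$\sum_{x\in X}\mu_x\Delta_i(x)\le3\mu(X)\delta+2\cdot\mathbf 1[i\le\tau]\sum_{x'\in X'}\mu_{x'}\Delta_i(x').$$
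By step 2, the last term has expectation $2aH\Pr[\tau=i]$. Summing over points and cells,
$$\mathbb E\Big[\sum_i\Delta_i\,\Big|\,\text{times}\Big]\le12n\bar r+2aH|\mathcal Y|\le(12n+4PH)\,\bar r.$$

Point $i$ raises $HU_i$ by at most $2\Delta_i$ in expectation. So $\mathbb E[HU_n\mid\text{times}]\le(24n+8PH)\bar r$. Since $\mathbb E[H]=n/P$, the first two claims follow.

For the third, note that $\mathbb E[1/t_2]=\sum_{t\ge2}\frac{t-1}tP^2(1-P)^{t-2}\le P$. Also, $T-t_2$ is independent of $t_2$ and has mean $(n-2)/P$. Thus $\mathbb E[T/H]\le2$, and
$$\mathbb E[TU_n]\le\big(24n\,\mathbb E[T/H]+8P\,\mathbb E[T]\big)\bar r\le56n\bar r.\qquad∎$$

The forest needs more care. The algorithm may keep too small a reserve because it has not yet seen many distant regions. Distances are unbounded, so it is not enough that this event is unlikely. We compare it, scale by scale, with the event that a region receives exactly one point, which is costly for the optimum too.

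Fix a scale $r>0$. Call a location $x$ *dense* if $n\mu(\bar B(x,r))\ge a/8$, and *sparse* otherwise. Let $Z$ be a maximal set of dense locations at mutual distances greater than $6r$, and let $z=|Z|$. The balls $B_y=\bar B(y,2r)$ for $y\in Z$ are more than $2r$ apart.

If $z>128$, let $\lambda$ be a median of the numbers $n\mu(B_y)$. At least $z/2$ of them are at least $\lambda$, and at least $z/2$ are at most $\lambda$. In particular $a/8\le\lambda\le n/2$. Define
$$\psi(r)=\frac na\,\mu(\text{sparse locations})+\begin{cases}ze^{-2\lambda}&\text{if }z>128,\\0&\text{otherwise.}\end{cases}$$

**Lemma 7.** $\mathbb E[L]\le448\,n\bar r/a+14\int_0^\infty\psi(r)\,dr$.

*Proof.* Let $\kappa(r)$ be the number of components of the graph on $V$ that joins stations at distance at most $r$. The forest has exactly $(\kappa(r)-Q)_+$ edges longer than $r$. So
$$L=14\int_0^\infty(\kappa(14r)-Q)_+\,dr.$$

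By Lemma 4, a station $v$ lies in $V$ with probability at most $\min\{1,N_v/a\}$. Hence $\mathbb E_\pi|V|\le U_n/a$. By Lemma 6, the scales $r\le H$ contribute at most $14\,\mathbb E[HU_n]/a\le448n\bar r/a$.

Now condition on the arrival times and fix $r>H$. The station of a point at a dense location is within $7r$ of $Z$. So such stations meet at most $z$ of the components counted by $\kappa(14r)$. The expected number of other stations in $V$ is at most the first term of $\psi(r)$. Since $Q\ge128$, it remains to prove that
$$\Pr[Q<z]\le e^{-2\lambda}\qquad\text{when } z>128.\tag{5}$$

Let
$$Y_i=\sum_{y\in Z}\min\{a,\ \text{number of the first } i \text{ points that lie in } B_y\}.$$
No depot serves points of two different balls, because $r>H$. Each ball either has a point served by a depot or contains only outliers. Hence $Y_i\le U_i$.

While $Y_i<az/4$, at least $z/4$ balls of mass at least $\lambda/n$ hold fewer than $a$ points. The next point then increases $Y_i$ with probability at least $\eta=z\lambda/(4n)$. It follows that
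$$\xi_i=2^{-Y_i}e^{i\eta/2}\,\mathbf 1[Y_i<az/4]$$
is a nonnegative supermartingale with $\xi_0=1$.

Suppose that $Q<z$, so that $R<4Wz$. Let $i$ be as in (4). Then $Y_i\le U_i<az/128$ and $n-i<4Wz$. We claim that $i\eta\ge\max\{16\lambda,2Y_i\}$.

- If $i\ge n/2$, then $i\eta\ge z\lambda/8$. This is at least $16\lambda$, and it is at least $az/64\ge2Y_i$.
- If $i<n/2$, then $n<8Wz$, so $\eta\ge\lambda/(32W)$. By (4), $i\eta\ge16\lambda U_i/a$. This is at least $16\lambda$, and it is at least $2U_i\ge2Y_i$.

Consequently $\xi_i\ge e^{i\eta(1-\ln2)/2}\ge e^{i\eta/8}\ge e^{2\lambda}$. The maximal inequality for nonnegative supermartingales gives (5). ∎

### 5.3 Lower Bounding the Optimal Total Cost

**Lemma 8.** $\mathrm{Opt}\ge an\bar r/256$.

*Proof.* Condition on $\ell_i=x$. The gaps before and after point $i$ are i.i.d. geometric. So for each integer $u\ne0$, a point arrives in $B(x,r_x)$ at time $t_i+u$ with probability at most $p(B(x,r_x))\le a/r_x$.

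The expected number of such arrivals with $|u|<r_x/16$ is therefore at most $a/8$. With probability at least $1/2$, there are at most $a/4$ of them. In that case (1) shows that $i$ has at least $a-1-a/4\ge a/4$ cluster mates whose pair with $i$ costs at least $r_x/16$.

Sum over $i$, noting that each pair is counted at most twice. ∎

**Lemma 9.** $\mathrm{Opt}\ge\frac{a^2}{80}\int_0^\infty\psi(r)\,dr$.

*Proof.* Let $G(r)$ be the expected number of pairs that share an optimal cluster and are more than $r$ apart. Then $\mathrm{Opt}\ge\int_0^\infty G(r)\,dr$.

With probability at least $1/2$, a point at a sparse location has at most $a/4$ other points within distance $r$. It then has at least $a/4$ cluster mates farther than $r$. So
$$G(r)\ge \frac{an}{16}\,\mu(\text{sparse locations}).$$

Now let $z>128$, and consider a ball with $n\mu(B_y)\le\lambda$. The probability that $B_y$ receives exactly one point, and that this point lies in $\bar B(y,r)$, is
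$$n\mu(\bar B(y,r))\,(1-\mu(B_y))^{n-1}\ge\frac a8e^{-2\lambda}.$$
Such a point has at least $a/2$ cluster mates, all farther than $r$. There are at least $z/2$ such balls, so $G(r)\ge a^2ze^{-2\lambda}/64$.

Together, the two bounds give $\psi(r)\le80\,G(r)/a^2$. ∎

### 5.4 Reserve's Strict Ratio-of-Expectations

**Theorem 3.** *For every finite set $S$ of sizes at least $2$, Reserve is strictly $(10^7\,bW/a^2)$-competitive against the best offline complete schedule, where $W=\min\{b^2/g,|S|\Lambda\}$.*

*Proof.* Substitute Lemmas 6 and 7 into Lemma 5, and apply Lemmas 8 and 9. The ratio is at most
$$512\cdot56\cdot256\,\frac{bW}{a^2}+(48\cdot256+2)\frac ba+(448\cdot256+14\cdot80)\frac{b^2}{a^2}.$$
Since $W\ge b\ge a$, this is less than $10^7\,bW/a^2$. ∎

We have not tried to optimize the constant. Combining Theorems 1 and 3 gives the table in the introduction.

**Corollary 1.** *Suppose that $b\le\theta a$, and let the implied constants depend only on $\theta$.*

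1. *$\rho(S)=O(b/g)$. In particular, $\rho(\{s\})$ is bounded by an absolute constant.*
2. *If $S=\{a,b\}$ with $a$ and $b$ coprime, then $\rho(S)=\Theta(b)$.*
3. *If $g=1$, then $\rho(S)=\Omega(\Lambda/b)$ and $\rho(S)=O(|S|\Lambda/b)$.*

Intermediate rates occur. For example, let $S$ consist of the three pairwise products of $2j-1$, $2j$ and $2j+1$. Then $g=1$ and $\Lambda=(2j-1)(2j)(2j+1)$, so $\rho(S)=\Theta(\sqrt b)$.

## 6 Extensions

In an incremental schedule, as in the algorithm of [7], the size of a cluster is fixed when it receives its first point. One could instead let the algorithm grow clusters without declaring their sizes, and require only that the final sizes be the prescribed ones. A linear lower bound survives this relaxation.

**Theorem 4.** *Let $2\le c<c'$ be coprime. On the instances of Section 4.1 with $c_0=c$ and $c_1=c'$, every incremental online algorithm with undeclared sizes has expected cost at least $\big((c'-c-1)/2-o(1)\big)\mathrm{Opt}$. For $c'=2c-1$, this is $(c/2-1-o(1))\,\mathrm{Opt}$.*

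*Proof.* There are $c-1$ clusters of size $c'$. Consider a safe history with $N$ arrivals at $x$, and the two continuations from the proof of Lemma 2.

In the first, every cluster at $x$ ends with size $c$. So each cluster at $x$ currently holds at most $c$ points. In the second, $x$ ends with exactly $c-1+(N+j'-(c-1)c')/c$ clusters, so it currently has at most that many.

Multiplying these bounds and using $j'\le c-1$, we find that at most $N-(c-1)(c'-c-1)$ points at $x$ have been assigned. Thus at least $(c-1)(c'-c-1)$ points are pending at $x$, and likewise at $y$. Each costs at least $c-1$ per round. The two cases in the proof of Theorem 1, together with (2), give the claim. ∎

## 7 Conclusions and Future Work

When points wait for complete clusters, stochastic OCD admits a guarantee that holds for every $n$ and every finite metric space, with no additive term. For equal sizes the ratio is an absolute constant. For unequal sizes it cannot be bounded in terms of $b/a$, since allowing size $s+1$ alongside size $s$ raises the optimal ratio to $\Theta(s)$.

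Three gaps remain. For two coprime sizes that are far apart, our bounds are $\Omega(b)$ and $O(b^2/a)$. For many comparable sizes with $g=1$, they differ by a factor of up to $O(|S|)$. Finally, our lower bounds do not cover unequal sizes with $g>1$, where the optimum itself may be forced to form mixed clusters.
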